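\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Dendritic trees and Rall's rule]{Shape Optimization of Slender Passive Dendritic Trees and Rall's 3/2 Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How should a dendrite share its membrane among its branches? We consider the passive cable equation, in its usual slender form and without a minimal radius, on any finite tree with sealed tips. We construct a symmetrization which reduces the tree to a single equivalent cable. It does not increase the membrane area, and it worsens none of three criteria: the largest attenuation, the weakest transfer to the soma, and the speed of response to a clamped soma. For a given bound on the area, each criterion has a unique optimal shape, which we compute and which obeys Rall's $3/2$ rule at every branch point. For the attenuation, we also bound the effect of the slope of the membrane and of a small minimal radius.
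\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation}
Is there a best way for a dendrite to branch? A. Henrot and Y. Privat \cite{HP} asked which fiber, attached to a soma and built with a limited amount of membrane, attenuates a signal the least. Their fiber is unbranched. We ask the question for a tree whose branches have arbitrary given lengths. The branches now compete, since widening one of them takes both membrane and current from the others.

Branched cables are classically studied under two hypotheses of W. Rall \cite{R1,R2}:
\begin{enumerate}
\item at each branch point, the radii satisfy $a_{\rm mother}^{3/2}=\sum a_{\rm daughter}^{3/2}$;
\item all the tips are at the same electrotonic distance from the soma.
\end{enumerate}
Seen from the soma, the tree then behaves as one \emph{equivalent cable}. These hypotheses are often regarded mainly as a way to simplify calculations, see \cite{CS}. We show that both are consequences of optimality, however asymmetric the tree may be.

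\subsection{The mathematical model}
Let $\Gamma$ be a finite metric tree, rooted at the soma $o$ and oriented away from it. Its \emph{tips} are the vertices with no outgoing edge. We denote by $a(x)$ the radius at $x$, and by $\Gamma_x$ the set of points whose path to $o$ contains $x$. On each edge, the potential satisfies
\begin{equation}\label{cable}
\frac1{2R_a}\,\partial_x(a^2\partial_xv)=m\,(C_m\partial_tv+G_mv).
\end{equation}
Here $R_a$ is the axial resistivity, and $C_m$, $G_m$ are the specific capacitance and conductance of the membrane. At the vertices $v$ is continuous and the axial current is conserved. The tips are sealed. The soma has area $A_s$ and specific conductance $G_s$. In \cite{HP}, $m=a\sqrt{1+a'^2}$. Except in Theorem \ref{full} and Remark \ref{error}, we use the standard slender form $m=a$. We put
$$k=2R_aG_m>0,\qquad g=R_aA_sG_s/\pi>0 .$$

The optimal radii vanish at the tips. We therefore work in the class $\mathcal B$ of bounded measurable functions $a$, identified almost everywhere, which have a positive lower bound on each compact set containing no tip. Let $H_a$ be the Hilbert space of functions $u$ which are continuous and locally $H^1$ away from the tips, with $\int_\Gamma(a^2u'^2+au^2)<\infty$. The \emph{state} of $a$ with parameter $\kappa$ is the function $w\in H_a$ such that $w(o)=1$ and
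\begin{equation}\label{weak}
\int_\Gamma(a^2w'u'+\kappa\,awu)=0\qquad\text{for all }u\in H_a\text{ with }u(o)=0.
\end{equation}
Unless we say otherwise, $\kappa=k$. The state is then proportional to $\int_0^\infty v(\cdot,t)\,dt$, where $v$ is the response to a charge injected at the soma. It decreases along each path from $o$, and so extends to the tips (Lemma \ref{state}).

\subsection{The optimization problems}
We call $\int_\Gamma a$ the \emph{area}, omitting a factor $2\pi$. For $S>0$, the competing shapes are
$$\mathcal B_S=\Big\{a\in\mathcal B:\ \int_\Gamma a\le S\Big\}.$$

\subsubsection{Attenuation in space}
We want to minimize the transfer function of \cite{HP}, taken at the worst point of the tree:
$$T(a)=\frac{w(o)}{\min_\Gamma w}\in(1,+\infty].$$

\subsubsection{Transfer to the soma}
Synaptic signals travel in the other direction. By the symmetry of the Green function, a unit charge delivered at $x$ produces a somatic potential whose time integral is $(R_a/\pi)\,w(x)/(j+gw(o))$, where $j=k\int_\Gamma aw$. To favor the least effective site, we want to maximize
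$$K(a)=\frac{\min_\Gamma w}{j+g\,w(o)} .$$

\subsubsection{Response in time}
When the somatic potential is clamped, the tree approaches its steady state at the rate $(k+\nu(a))/(2R_aC_m)$, where
$$\nu(a)=\inf\Big\{\int_\Gamma a^2u'^2:\ u\in H_a,\ u(o)=0,\ \int_\Gamma au^2=1\Big\}.$$
We call $\nu(a)$ the first eigenvalue, even when the infimum is not attained. Whereas \cite{HP} seeks the slowest decay with a free soma, we seek the fastest response, so we want to maximize $\nu(a)$.

\subsubsection{The main results}
Let $\ell_e$ be the length of the edge $e$. Starting from the tips, define
$$\Lambda_e=\ell_e+\Lambda_z\quad\text{if $e$ ends at the vertex $z$},\qquad
\Lambda_z=\Big(\sum_{e\text{ leaving }z}\Lambda_e^3\Big)^{1/3},$$
so that $\Lambda_z=0$ at a tip. The \emph{effective length} of the tree is $\Lambda=\Lambda_o$. Next, send a unit flow from $o$ and divide it at each vertex among the outgoing edges in proportion to $\Lambda_e^3$. Let $f(x)$ be the flow through $x$, equal to a constant $f_e$ on the edge $e$, and let
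$$\xi(x)=\int_o^xf^{-1/3}.$$
We shall see that $\xi=\Lambda$ at every tip.

A \emph{profile} is an element of the class $\mathcal B$ of the single edge $[0,\Lambda]$, rooted at $0$. The \emph{lift} of a profile $A$ is the radius function $f^{2/3}A(\xi)$ on $\Gamma$. When $A$ is continuous, its lift obeys the $3/2$ rule, because the flow is conserved. Its electrotonic distance $\int_o^x\sqrt{k/a}=\int_0^{\xi(x)}\sqrt{k/A}$ has the same value, possibly infinite, at all the tips.

For $a\in\mathcal B$, the \emph{symmetrized shape} $a^\sharp$ is the lift of
\begin{equation}\label{sym}
A(s)=\prod_{x:\ \xi(x)=s}\big(f(x)^{-2/3}a(x)\big)^{f(x)} .
\end{equation}

\begin{theorem}\label{symth}
For every $a\in\mathcal B$ and all $k,g>0$,
$$\int_\Gamma a^\sharp\le\int_\Gamma a,\qquad T(a^\sharp)\le T(a),\qquad K(a^\sharp)\ge K(a),\qquad \nu(a^\sharp)\ge\nu(a).$$
If $a\neq a^\sharp$ and $T(a)<\infty$, the first three inequalities are strict.
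\end{theorem}

Formula \eqref{sym} contains no electrical constant. A Laplace transform of \eqref{cable} with a real nonnegative variable only changes $k$ and $g$, so the same $a^\sharp$ serves for all these transforms at once.

We measure the distance between shapes by $d(a,b)^2=S^{-1}\int_\Gamma(\sqrt a-\sqrt b)^2$.

\begin{theorem}\label{opt}
Each of the three problems has a unique solution in $\mathcal B_S$. It is the lift of a continuous profile, and so satisfies both hypotheses of Rall.
\begin{enumerate}
\item Let $\tau=\frac12\sqrt{k\Lambda^3/S}$. The minimum of $T$ is $\cosh^2\tau$, attained by the lift $a_T$ of
$$B_T(s)=\frac S\Lambda\Big(1+\frac{\sinh\big(\tau(1-2s/\Lambda)\big)}{\sinh\tau}\Big).$$
Moreover $T(a)\ge\cosh^2\tau\;\exp\big(\tau\tanh\tau\;d(a,a_T)^2\big)$ for all $a\in\mathcal B_S$.
\item Let $S_0=\frac1{12}k\Lambda^3+\frac12\sqrt{g\Lambda^3}$. If $S\ge S_0$, the maximum of $K$ is $\big(\sqrt g+\frac k2\Lambda^{3/2}\big)^{-2}$, attained by the lift of
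$$B_0(s)=(\Lambda-s)\big(\tfrac k2\,s+\sqrt{g/\Lambda}\,\big),$$
whose area is $S_0$. If $S<S_0$, the maximizer is the lift of the profile of area $S$ in the family given by \eqref{family} and \eqref{eta}.
\item The maximum of $\nu$ is $\pi^2S/\Lambda^3$, attained by the lift $a_\nu$ of
$$B_\nu(s)=\frac{2S}\Lambda\cos^2\frac{\pi s}{2\Lambda}.$$
Moreover $\nu(a)\le\pi^2S\Lambda^{-3}\exp\big(-d(a,a_\nu)^2\big)$ for all $a\in\mathcal B_S$.
\end{enumerate}
\end{theorem}

The optimal values thus depend on the tree only through $\Lambda$. In all three cases, sister branches start with radii proportional to $\Lambda_e^2$, a prediction which involves only lengths.

We now return to the setting of \cite{HP}. For $a_0>0$, let $\mathcal A_{a_0,S}$ be the class of functions $a\ge a_0$ which are Lipschitz on each edge and satisfy $\int_\Gamma a\sqrt{1+a'^2}\le S$. The radii need not match at a vertex, and junctions carry no membrane. Let $\widetilde T(a)$ be the attenuation computed with $m=a\sqrt{1+a'^2}$. We do not determine a minimizer in this class, but we locate the good shapes when the slope and $a_0$ are small.

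\begin{theorem}\label{full}
Put
$$\varepsilon=\frac{2S\tau\coth\tau}{\Lambda^2},\qquad
\delta=\frac{a_0\Lambda\sqrt{1+\varepsilon^2}}{S\,(\min f)^{2/3}},$$
assume $\delta\le1/2$, and let $r=(1+\varepsilon^2)(1-\delta)^{-3}$. Then
$$\cosh^2\tau\le\inf_{\mathcal A_{a_0,S}}\widetilde T\le(\cosh^2\tau)^r .$$
Every $a\in\mathcal A_{a_0,S}$ with $\widetilde T(a)\le(\cosh^2\tau)^r$ satisfies $d(a,a_T)^2\le2(r-1)$.
\end{theorem}

\begin{remark}\label{error}
For one edge, this disagrees with Theorem 1.1(2) in the arXiv version of \cite{HP}, which states that $a\equiv a_0$ minimizes $\widetilde T$. That statement cannot hold. A cylinder of length $\ell$ has $\widetilde T=\cosh(\ell\sqrt{k/a})$, so $a\equiv S/\ell$ does better. The proof there keeps the transformed length $\int_0^\ell a^{-2}$ fixed, although it depends on $a$.
\end{remark}

Finally, we let the tree vary, in the slender model. Place the soma at the center of the unit cube of $\mathbb R^3$, and let $X$ be a set of $N\ge2$ sites in this cube. A tree \emph{reaches} $X$ if some $1$-Lipschitz map $\Gamma\to\mathbb R^3$ sends $o$ to the soma and has $X$ in its image. Overlaps are allowed. Fix $T_0>1$, and let $\Sigma(X)$ be the infimum of the area over these trees and over all $a\in\mathcal B$ with $T(a)\le T_0$.

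\begin{theorem}\label{sites}
There are constants $c_1,c_2>0$, depending only on $k$ and $T_0$, such that $\Sigma(X)\le c_2(\log N)^3$ for every $X$, and $\Sigma(X)\ge c_1(\log N)^3$ for the regular grid of $N=n^3$ sites with spacing $1/n$, when $n$ is large.
\end{theorem}

The exponent $3/2$ has been derived from an optimality argument before, by balancing Joule loss against membrane area in a segment carrying a prescribed, conserved current \cite[\S3.3]{M}. Other costs give other exponents \cite{CS,DBS}. For leaky cables, Cuntz, Borst and Segev \cite{CBS} optimized the overall current transfer numerically on small trees, and Bird and Cuntz \cite{BC} derived a quadratic taper from an asymptotic approximation. Trees without leak are optimized in \cite{DMP} for viscous flow and, by iterative algorithms, in \cite{CZW,KBP} for the Elmore delay of wires.

We borrow two ideas. The equivalence between a lift and its cable (Lemma \ref{lift}) is Rall's. The use of logarithms of the radii and of weighted geometric means comes from geometric programming \cite{DPZ}, and is familiar in wire sizing \cite{KBP}. On one edge, Theorem \ref{opt} concerns design problems of a classical kind, compare \cite{KN}. Our contribution is the symmetrization and the resulting exact solution on every tree, for every leak $k>0$.

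\subsection{Notation}
For each tip $i$, let $f_i$ be the flow arriving at $i$. Then $\sum_if_i=1$, and $f(x)$ is the sum of the $f_i$ over the tips of $\Gamma_x$.
\begin{center}
\begin{tabular}{ll}
$x_i(s)$ & the point of the path from $o$ to $i$ at which $\xi=s$\\[1mm]
$\langle h\rangle(s)$ & the mean $\sum_if_i\,h(x_i(s))$ of a function $h$ on $\Gamma$\\[1mm]
$\bar h(s)$ & the geometric mean $\exp\langle\log h\rangle(s)$\\[1mm]
$\dot h$ & the derivative $f^{1/3}h'$ of $h$ with respect to $\xi$\\[1mm]
$T(A),\,K(A),\,\nu(A)$ & the criteria for the single edge $[0,\Lambda]$ with radius $A$
\end{tabular}
\end{center}

\section{Symmetrization of a tree}
\subsection{Introduction}
We prove Theorem \ref{symth} in three steps.
\begin{description}
\item[1st step] We use $\xi$ as a common coordinate on all the paths from the soma.
\item[2nd step] We take geometric means of the potential and of the current on the level sets of $\xi$. They satisfy the equations of the cable $A$ as inequalities.
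\item[3rd step] We compare these means with the true solution on that cable.
\end{description}
The following facts are proved in Appendix \ref{app}.

\begin{lemma}\label{state}
Let $a\in\mathcal B$, $\kappa>-\nu(a)$ and $\kappa\ne0$. The state exists, is unique, is positive away from the tips, and satisfies
\begin{equation}\label{int}
-a(x)^2w'(x)=\kappa\int_{\Gamma_x}aw\qquad\text{for a.e. }x .
\end{equation}
If $\kappa>0$, every bounded positive solution of \eqref{int} which is locally Lipschitz away from the tips is a multiple of the state.
\end{lemma}

\subsection{A change of variable}
For a vertex $z$, let $f_z$ be the flow arriving at $z$, with $f_o=1$. If the edge $e$ goes from $z$ to $z'$, then $f_e^{-1/3}\Lambda_e=f_z^{-1/3}\Lambda_z$ by the definition of $f$. Hence
$$\xi(z')+f_{z'}^{-1/3}\Lambda_{z'}=\xi(z)+f_e^{-1/3}\Lambda_e=\xi(z)+f_z^{-1/3}\Lambda_z .$$
This quantity equals $\Lambda$ at $o$, so $\xi=\Lambda$ at every tip. Changing variables on each path and summing, we get
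\begin{equation}\label{coarea}
\int_0^\Lambda\langle h\rangle\,ds=\int_\Gamma f^{2/3}h\,dx .
\end{equation}

\begin{lemma}\label{lift}
A profile $A$ and its lift $a$ have the same area and the same values of $T$, $K$ and $\nu$.
\end{lemma}
\begin{proof}
The areas agree by \eqref{coarea}. Let $W$ be the state of $A$ and let $w=W(\xi)$. We have $a^2w'=f\,(A^2W')(\xi)$ and, summing over the paths through $x$,
$$\int_{\Gamma_x}aw=f(x)\int_{\xi(x)}^\Lambda AW .$$
So $w$ satisfies \eqref{int} and is the state of $a$. This gives the claim for $T$ and $K$. For $u\in H_a$, \eqref{coarea} gives
$$\int_\Gamma a^2u'^2=\int_0^\Lambda A^2\langle\dot u^2\rangle,\qquad\int_\Gamma au^2=\int_0^\Lambda A\langle u^2\rangle .$$
Applying the definition of $\nu(A)$ to each $u\circ x_i$ yields $\nu(a)\ge\nu(A)$. Test functions depending only on $\xi$ yield the reverse inequality.
\end{proof}

\subsection{Use of geometric means}
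Fix $a\in\mathcal B$ and put $b=f^{-2/3}a$. The function \eqref{sym} is $A=\bar b$. It is bounded, and has a positive lower bound on compact subsets of $[0,\Lambda)$, so it is a profile.

Let $w$ be a positive multiple of a state of $a$, with $\kappa$ as in Lemma \ref{state}. Define the current per unit flow
$$J(x)=\frac{|\kappa|}{f(x)}\int_{\Gamma_x}aw .$$

\begin{lemma}\label{means}
The function $\bar w$ is monotone and locally Lipschitz on $[0,\Lambda)$. So is $\bar J$, apart from finitely many downward jumps. Moreover $\bar J(0+)\le|\kappa|\int_\Gamma aw$, and
\begin{equation}\label{ineq}
|\bar w'|\ge\frac{\bar J}{A^2},\qquad-\bar J'\ge|\kappa|A\bar w\qquad\text{a.e.}
\end{equation}
If both inequalities are equalities almost everywhere, then $a=a^\sharp$.
\end{lemma}
\begin{proof}
By \eqref{int}, $\dot w$ has the sign of $-\kappa$, and on each edge
$$|\dot w|=J/b^2,\qquad-\dot J=|\kappa|\,bw .$$
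The flow $f$ no longer appears in these equations. The inequality between arithmetic and geometric means gives
$$\frac{|\bar w'|}{\bar w}=\Big\langle\frac J{b^2w}\Big\rangle\ge\frac{\bar J}{A^2\bar w},\qquad
-\frac{\bar J'}{\bar J}=|\kappa|\Big\langle\frac{bw}J\Big\rangle\ge\frac{|\kappa|A\bar w}{\bar J},$$
which is \eqref{ineq}. In case of equality, $J/(b^2w)$ and $bw/J$ depend only on $\xi$. So does their product $1/b$, and $a=a^\sharp$.

Let $z$ be a vertex other than $o$ or a tip, with incoming edge $e_0$. The limits of $J$ at $z$ satisfy $f_{e_0}J_{e_0}=\sum f_eJ_e$, where the sum is over the outgoing edges. Since $f_{e_0}=\sum f_e$, concavity gives $f_{e_0}\log J_{e_0}\ge\sum f_e\log J_e$. Thus $\bar J$ can only jump downward. The same argument at $o$ gives the bound on $\bar J(0+)$.
\end{proof}

For the eigenvalue we need a standard Riccati criterion.

\begin{lemma}\label{hardy}
Let $A$ be a profile and $\lambda>0$. Let $Z>0$ be locally Lipschitz on $(0,\Lambda)$ apart from finitely many downward jumps. If $Z=O(1/s)$ at $0$ and $Z'\le-\lambda A-Z^2/A^2$ a.e., then $\nu(A)\ge\lambda$.
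\end{lemma}
\begin{proof}
Let $h\in H_A$ with $h(0)=0$. Then $h^2=o(s)$, so $Zh^2\to0$ at $0$. Away from the jumps,
$$(Zh^2)'\le-\lambda Ah^2-Z^2h^2/A^2+2Zhh'\le A^2h'^2-\lambda Ah^2 .$$
Hence $0\le Z(s)h(s)^2\le\int_0^s(A^2h'^2-\lambda Ah^2)$. Let $s\to\Lambda$.
\end{proof}

\subsection{Conclusion}
By \eqref{coarea}, $\int_\Gamma a^\sharp=\int_0^\Lambda\bar b\le\int_0^\Lambda\langle b\rangle=\int_\Gamma a$. Equality forces $b$ to depend only on $\xi$, that is, $a=a^\sharp$.

Consider $T$ and $K$. If $T(a)=\infty$, then $K(a)=0$ and there is nothing to prove. Otherwise take $\kappa=k$ and scale $w$ so that $\min w=1$. Lemma \ref{means} gives
$$\bar w(s)\ge1+\int_s^\Lambda\frac{\bar J}{A^2},\qquad\bar J(s)\ge k\int_s^\Lambda A\bar w .$$
Therefore the sequence
$$W_0=1,\qquad W_{n+1}(s)=1+\int_s^\Lambda\frac k{A(t)^2}\Big(\int_t^\Lambda AW_n\Big)dt$$
increases and stays below $\bar w$. By Lemma \ref{state}, its limit $W$ is the multiple of the state of $A$ with $W(\Lambda)=1$. Its current $I(s)=k\int_s^\Lambda AW$ satisfies $I\le\bar J$, and $I(0)\le j$. By Lemma \ref{lift},
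$$T(a^\sharp)=W(0)\le w(o)=T(a),\qquad\frac1{K(a^\sharp)}=I(0)+gW(0)\le j+gw(o)=\frac1{K(a)} .$$
Equality in either one gives $W(0)=w(o)$. The chain
$$w(o)=\bar w(\Lambda)+\int_0^\Lambda|\bar w'|\ge1+\int_0^\Lambda\frac{\bar J}{A^2}\ge1+\int_0^\Lambda\frac I{A^2}=W(0)$$
then shows that $\bar J=I$ a.e. and $\bar w=W$. So \eqref{ineq} consists of equalities, and $a=a^\sharp$.

Finally, let $0<\lambda<\nu(a)$ and take $\kappa=-\lambda$. Now $\bar w$ increases, and \eqref{ineq} shows that $Z=\bar J/\bar w$ satisfies the hypotheses of Lemma \ref{hardy}. Hence $\nu(a^\sharp)=\nu(A)\ge\lambda$. Theorem \ref{symth} is proved. \qed

\section{Optimization of $T(a)$ and $K(a)$}
\subsection{Reduction to a cable}
By Theorem \ref{symth}, it is enough to bound the criteria for the profile $A$ associated with $a\in\mathcal B_S$. The remainders in our bounds will be entropies, and these pass from the cable to the tree without loss. Indeed, let $B$ be a continuous profile of area $S$, with lift $a^*$. By \eqref{coarea} and the inequality $\log t\ge2-2t^{-1/2}$,
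\begin{equation}\label{entropy}
\int_0^\Lambda B\log\frac BA=\int_\Gamma a^*\log\frac{a^*}a\ge\int_\Gamma\big[(\sqrt{a^*}-\sqrt a)^2+a^*-a\big]\ge S\,d(a,a^*)^2 .
\end{equation}
The integrands are bounded below, and the value $+\infty$ is allowed.

Let $W$ be a positive multiple of a state of a profile $A$, with $\kappa$ as in Lemma \ref{state}. Put $I(s)=|\kappa|\int_s^\Lambda AW$ and
$$Y=I/W,\qquad P=|W'|/W,\qquad Q=-I'/I .$$
By \eqref{int},
\begin{equation}\label{ric}
P=\frac Y{A^2},\qquad Q=\frac{|\kappa|A}Y,\qquad(\log Y)'=\operatorname{sgn}(\kappa)\,P-Q .
\end{equation}

\begin{lemma}\label{tip}
If $\kappa<0$, or if $\kappa=k$ and $T(A)<\infty$, then $(\Lambda-s)\log Y(s)\to0$ as $s\to\Lambda$.
\end{lemma}
\begin{proof}
In both cases $\inf W>0$, so $Y$ is bounded above. We have $|(\sqrt I)'|^2\,|(1/W)'|=\kappa^2/4$. H\"older's inequality on $(s,\Lambda)$ gives
$$\frac{\kappa^2}4(\Lambda-s)^3\le I(s)\int_s^\Lambda|(1/W)'| .$$
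The last integral is at most $1/W(s)$ in the first case, and at most $T(A)/W(s)$ in the second. Thus $Y$ is bounded below by a positive multiple of $(\Lambda-s)^3$.
\end{proof}

\subsection{Study of a family of profiles}
Let $\omega,\eta\ge0$, not both zero. Let $U$ and $V$ solve $y''=\omega^2y$ with
$$U(0)=1,\quad U'(0)=\eta,\qquad V(\Lambda)=0,\quad V'(\Lambda)=-1 .$$
On $(0,\Lambda)$ the functions $U,U',V,-V'$ are positive, and differentiation shows that
\begin{equation}\label{wr}
U'V-UV'=U(\Lambda),\qquad\omega^2UV-U'V'=U'(\Lambda).
\end{equation}
Define
\begin{equation}\label{family}
B=\frac{k\,UV}{2U'(\Lambda)},\qquad W_*=-\frac{U(\Lambda)V'}U,\qquad I_*=\frac{k^2U(\Lambda)}{4U'(\Lambda)}\,V^2 .
\end{equation}
By \eqref{wr}, $W_*'=-U(\Lambda)U'(\Lambda)/U^2$. Hence $-B^2W_*'=I_*$ and $-I_*'=kBW_*$, with $I_*(\Lambda)=0$. So $W_*$ is the multiple of the state of $B$ with $W_*(\Lambda)=1$. Put also
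$$\beta=\frac{U'V}{U(\Lambda)},\qquad\beta_0=\beta(0)\in[0,1),\qquad c=\frac{4\omega^2U'(\Lambda)}{k\,U(\Lambda)} .$$

\begin{lemma}\label{calib}
Let $A$ be a profile with $T(A)<\infty$. Take $\kappa=k$ and $W(\Lambda)=1$. Then
\begin{equation}\label{cal}
(1-\beta_0)\log\frac{W(0)}{W_*(0)}+\beta_0\log\frac{I(0)}{I_*(0)}\ge\int_0^\Lambda cB\log\frac BA .
\end{equation}
If $\omega=0$, equality implies $A=B$.
\end{lemma}
\begin{proof}
Stars refer to the profile $B$. We have $P_*=-U'(\Lambda)/(UV')$ and $Q_*=-2V'/V$. Since $1-\beta=-UV'/U(\Lambda)$, the weights
$$p:=(1-\beta)P_*=\frac{U'(\Lambda)}{U(\Lambda)},\qquad q:=\beta Q_*=-\frac{2U'V'}{U(\Lambda)}$$
are positive on $(0,\Lambda)$. By \eqref{wr}, they satisfy
$$\beta'=p-q,\qquad2p-q=\frac{2\omega^2UV}{U(\Lambda)}=cB .$$
Let $L=\log(Y/Y_*)$ and $E=\log(B/A)$. By \eqref{ric}, $\log(P/P_*)=L+2E$ and $\log(Q/Q_*)=-L-E$. Using \eqref{ric} again, and then $t-1\ge\log t$, we find
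\begin{align*}
P-P_*-(\beta L)'&=p\Big(\frac P{P_*}-1\Big)+q\Big(\frac Q{Q_*}-1\Big)-(p-q)L\\
&\ge p(L+2E)-q(L+E)-(p-q)L=cBE .
\end{align*}
Integrate over $(0,\Lambda)$. We have $\int P=\log W(0)$, and likewise for $P_*$. Also $\beta L\to0$ at $\Lambda$ by Lemma \ref{tip}, because $\beta=O(\Lambda-s)$. This gives \eqref{cal}. Equality forces $P=P_*$ and $Q=Q_*$ a.e., and then $A=k/(PQ)=B$.
\end{proof}

\subsection{Conclusion}
Let $a\in\mathcal B_S$ with $T(a)<\infty$, and let $A$ be the profile \eqref{sym}.

To prove Theorem \ref{opt}(1), choose $\eta=0$ and $\omega=\tau/\Lambda$. Then $k=4S\omega^2/\Lambda$, and
$$B(s)=\frac{2S}\Lambda\,\frac{\cosh(\omega s)\sinh(\omega(\Lambda-s))}{\sinh\tau}=B_T(s).$$
This profile has area $S$, since $B_T-S/\Lambda$ is odd about $\Lambda/2$. Moreover $W_*(0)=\cosh^2\tau$, $\beta_0=0$ and $cS=\tau\tanh\tau$. So $T(a_T)=\cosh^2\tau$ by Lemma \ref{lift}. Theorem \ref{symth}, \eqref{cal} and \eqref{entropy} give
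$$\log\frac{T(a)}{\cosh^2\tau}\ge\log\frac{T(A)}{\cosh^2\tau}\ge\tau\tanh\tau\;d(a,a_T)^2 .$$

To prove Theorem \ref{opt}(2), we choose $\eta$ so that $\beta_0=I_*(0)/(I_*(0)+gW_*(0))$. This condition reads $4g\eta\,U'(\Lambda)=k^2V(0)$, that is,
\begin{equation}\label{eta}
4g\eta\,\big(\omega^2+\eta\,\omega\coth(\omega\Lambda)\big)=k^2,
\end{equation}
where $\omega\coth(\omega\Lambda)$ means $1/\Lambda$ at $\omega=0$. Equation \eqref{eta} has exactly one positive root $\eta$, which depends continuously on $\omega\ge0$. Let $B_\omega$ be the corresponding profile. By the concavity of the logarithm and \eqref{cal},
\begin{equation}\label{K}
\log\frac{K(B_\omega)}{K(A)}=\log\Big((1-\beta_0)\frac{W(0)}{W_*(0)}+\beta_0\frac{I(0)}{I_*(0)}\Big)\ge\int_0^\Lambda cB_\omega\log\frac{B_\omega}A .
\end{equation}

For $\omega=0$ we have $\eta=\frac k2\sqrt{\Lambda/g}$, $U=1+\eta s$ and $V=\Lambda-s$. This is the parabola $B_0$ of the theorem. Its area is $S_0$, and
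$$1/K(B_0)=g(1+\eta\Lambda)^2=\big(\sqrt g+\tfrac k2\Lambda^{3/2}\big)^2 .$$
Here $c=0$, so $K(a)\le K(A)\le K(B_0)$. Equality throughout requires $a=a^\sharp$ by Theorem \ref{symth}, and $A=B_0$ by Lemma \ref{calib}. This settles the case $S\ge S_0$.

Let $S<S_0$. By \eqref{wr}, $B_\omega\le k/(2\omega^2)$, so the area of $B_\omega$ tends to $0$ as $\omega\to\infty$. By continuity it equals $S$ for some $\omega>0$. Then $c>0$. Theorem \ref{symth}, \eqref{K} and \eqref{entropy} show that the lift of $B_\omega$ is the unique maximizer. \qed

\section{Maximization of the first eigenvalue}
We prove Theorem \ref{opt}(3). Put $\omega=\pi/(2\Lambda)$, $y=\omega s$, $\lambda_*=\pi^2S/\Lambda^3$ and $B=B_\nu$. The functions
$$P_*=\frac\omega{\sin y\cos y},\qquad Q_*=2\omega\tan y,\qquad Y_*=B^2P_*$$
satisfy \eqref{ric} for the profile $B$ with $\kappa=-\lambda_*$. Indeed, $P_*Q_*=\lambda_*/B$, and $Y_*$ is a constant multiple of $\cos^3y/\sin y$. In particular $Y_*'=-\lambda_*B-Y_*^2/B^2$, and Lemma \ref{hardy} gives $\nu(a_\nu)=\nu(B)\ge\lambda_*$.

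Now let $a\in\mathcal B_S$, let $A$ be the profile \eqref{sym}, and let $0<\lambda<\nu(a)$. Then $\lambda<\nu(A)$ by Theorem \ref{symth}, so we can form $Y,P,Q$ from the state of $A$ with $\kappa=-\lambda$. This time we take
$$\beta=\sin y\cos y,\qquad p=\beta P_*=\omega,\qquad q=\beta Q_*=2\omega\sin^2y .$$
Again $\beta'=p-q$. Moreover $2p-q=\pi B/(2S)$ and $\int_0^\Lambda q=\pi/2$. With $L$ and $E$ as before, $\log(P/P_*)=L+2E$ and $\log(Q/Q_*)=-L-E+\log(\lambda/\lambda_*)$. Therefore
$$-(\beta L)'=p\Big(\frac P{P_*}-1\Big)+q\Big(\frac Q{Q_*}-1\Big)-(p-q)L\ge\frac\pi{2S}BE+q\log\frac\lambda{\lambda_*} .$$
The product $\beta L$ tends to $0$ at $0$, because $0<Y(0)<\infty$ and $Y_*$ is of order $1/s$. It tends to $0$ at $\Lambda$ by Lemma \ref{tip} and the formula for $Y_*$. Integrating and using \eqref{entropy}, we obtain
$$\log(\lambda_*/\lambda)\ge d(a,a_\nu)^2 .$$
Letting $\lambda\to\nu(a)$ completes the proof of Theorem \ref{opt}. \qed

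\section{Estimates in the class $\mathcal A_{a_0,S}$}
We prove Theorem \ref{full}. First observe that more membrane means more attenuation. Fix $a\ge a_0$, and let $w_1,w_2\ge0$ solve \eqref{weak} with $\kappa a$ replaced by bounded weights $km_1\ge km_2>0$. Testing with $u=(w_1-w_2)^+$ gives
$$\int_\Gamma(a^2u'^2+km_2u^2)=-k\int_\Gamma(m_1-m_2)w_1u\le0,$$
so $w_1\le w_2$.

In particular $\widetilde T(a)\ge T(a)$ on $\mathcal A_{a_0,S}$, and this class is contained in $\mathcal B_S$. Theorem \ref{opt}(1) gives the lower bound. It also shows that $\widetilde T(a)\le(\cosh^2\tau)^r$ implies
$$\tau\tanh\tau\;d(a,a_T)^2\le2(r-1)\log\cosh\tau\le2(r-1)\,\tau\tanh\tau .$$

It remains to construct a competitor. Put $\sigma=\sqrt{1+\varepsilon^2}$, and let $\hat a$ be the lift of
$$\hat B(s)=\frac{1-\delta}\sigma\,B_T\big((1-\delta)s\big).$$
Since $\max|B_T'|=\varepsilon$ and $f\le1$, we have $|\hat a'|=f^{1/3}|\hat B'(\xi)|\le\varepsilon$. Hence
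$$\int_\Gamma\hat a\sqrt{1+\hat a'^2}\le\sigma\int_0^\Lambda\hat B\le S .$$
The profile $B_T$ decreases, and $B_T((1-\delta)\Lambda)\ge2\delta S/\Lambda$ by the convexity of $\sinh$ on $[0,\tau]$. So $\hat a\ge(\min f)^{2/3}\delta S/(\sigma\Lambda)=a_0$, and $\hat a\in\mathcal A_{a_0,S}$.

By the comparison above and Lemma \ref{lift}, $\widetilde T(\hat a)$ is at most the attenuation of $\hat B$ with parameter $\sigma k$. After rescaling, this is the attenuation of $B_T$ on $[0,(1-\delta)\Lambda]$, sealed at the right end, with parameter $rk$. The function $Y$ of that problem vanishes at the right end and solves $Y'=Y^2/B_T^2-rkB_T$. Let $Y_*$ belong to the whole profile $B_T$ with parameter $k$. Since $r\ge1$,
$$(rY_*-Y)'\le\frac{rY_*+Y}{B_T^2}\,(rY_*-Y).$$
The function $rY_*-Y$ is positive at the right end, so it is positive throughout by Gronwall's lemma. Consequently
$$\log\widetilde T(\hat a)\le\int_0^{(1-\delta)\Lambda}\frac Y{B_T^2}\le r\int_0^\Lambda\frac{Y_*}{B_T^2}=r\log\cosh^2\tau,$$
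which is the upper bound. \qed

\section{Minimization of the effective length}
We prove Theorem \ref{sites}. Write $T_0=\cosh^2\tau_0$, and let $\Lambda(X)$ be the infimum of the effective lengths of the trees which reach $X$. By Theorem \ref{opt}(1),
$$\Sigma(X)=\frac{k\,\Lambda(X)^3}{4\tau_0^2}.$$
We estimate $\Lambda(X)$ by means of the following lemma.

\begin{lemma}\label{gilbert}
For every finitely supported probability measure $\mu$ on $\Gamma$,
$$\int_\Gamma\mu(\Gamma_x)^{2/3}dx\le\Lambda=\sum_e\ell_ef_e^{2/3}.$$
\end{lemma}
\begin{proof}
The equality is \eqref{coarea} with $h=1$. We show by induction from the tips that the integral over $\Gamma_z$ is at most $\Lambda_z\,\mu(\Gamma_z)^{2/3}$. Let $\mu_e$ be the mass of the component of $\Gamma_z\setminus\{z\}$ starting with $e$. This component contributes at most $\Lambda_e\mu_e^{2/3}$, and H\"older's inequality gives $\sum\Lambda_e\mu_e^{2/3}\le\Lambda_z(\sum\mu_e)^{2/3}$.
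\end{proof}

Thus $\Lambda$ is a branched transport cost with exponent $2/3$, and $\xi$ is the landscape function of $f$ in the sense of \cite{Sa}. This exponent is critical in dimension three \cite{BCM}, which accounts for the logarithm. The arguments below follow the usual multiscale estimates of that theory.

For the upper bound, let $M=\lceil\log_8N\rceil$. For $1\le l\le M$, join the center of each dyadic cube of side $2^{-l}$ to the center of its parent. Then join each site to the center of a smallest cube containing it, if the two differ. Generation $l$ has $8^l$ edges of length at most $2^{-l}$, and their flows add up to at most $1$. By H\"older's inequality it contributes at most $1$ to $\sum\ell_ef_e^{2/3}$. So do the final edges, since there are at most $8^M$ of them, of length at most $2^{-M}$. Hence $\Lambda(X)\le M+1$.

For the lower bound, let $\Gamma$ reach the grid. Choose one preimage of each site, let $\mu$ be uniform on these points, and put $\phi(x)=\mu(\Gamma_x)$. Fix $t\in[1/N,1/500]$ and $\rho=t^{1/3}$. The set $F=\{o\}\cup\{\phi>t\}$ is a subtree, of length $|F|$, and Fubini's theorem gives
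$$\int_\Gamma\min(\phi,t)=t|F|+\int\operatorname{dist}_\Gamma(\cdot,F)\,d\mu .$$
A closed walk of length $2|F|$ covers $F$. So the $\rho$-neighborhood of the image of $F$ is covered by at most $1+2|F|/\rho$ balls of radius $2\rho$. Each ball contains at most $(4\rho n+1)^3\le125\rho^3N$ sites.

If $|F|\rho^2\le10^{-3}$, this neighborhood contains at most half of the sites, and the last integral is at least $\rho/2$. Otherwise $t|F|\ge10^{-3}\rho$. In both cases $\int_\Gamma\min(\phi,t)\ge10^{-3}t^{1/3}$. Since $\phi^{2/3}=\frac29\int_0^\infty\min(\phi,t)\,t^{-4/3}dt$, Lemma \ref{gilbert} gives
$$\Lambda\ge\frac1{4500}\log\frac N{500},$$
and Theorem \ref{sites} follows. \qed

\appendix
\section{Proof of Lemma \ref{state}}\label{app}
For $\kappa>-\nu(a)$, the form in \eqref{weak} is coercive on $\{u\in H_a:u(o)=0\}$. The Lax--Milgram theorem, applied to $w-1$, gives existence and uniqueness. Testing with the negative part of $w$ gives $w\ge0$. Next, test with $u(x)=\int_o^x\psi$, where $\psi$ is bounded and vanishes near the tips. Fubini's theorem then gives \eqref{int}.

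If $\kappa<0$, \eqref{int} shows that $w$ increases along each path, so $w\ge1$. If $\kappa>0$, then $w$ is nonincreasing. Suppose that $x$ is its first zero on some path and is not a tip. Then $w=0$ on $\Gamma_x$, so both $w$ and $a^2w'$ vanish at $x$ on the incoming edge. Uniqueness for the linear Cauchy problem makes $w$ vanish just before $x$, a contradiction.

Conversely, let $w$ be a solution of \eqref{int} as in the last sentence of the lemma. It is bounded and monotone on each edge, and $a^2w'$ is bounded, so $w\in H_a$. Integration by parts gives \eqref{weak} for bounded $u$: the terms at the inner vertices cancel, and $a^2w'\to0$ at the tips. Every $u\in H_a$ is the limit in $H_a$ of its truncations, so \eqref{weak} holds in general. Thus $w/w(o)$ is the state. \qed

\end{document}
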